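# The Goh condition and a generic bang-bang principle on the edges of the control set

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear control system, the extreme points of a compact convex control set $U$ suffice to reach every reachable state. For nonlinear control-affine systems this fails, even on an open set of systems. We show that generically it is enough to add the edges of $U$.

The first theorem allows an arbitrary compact convex $U$ and arbitrary $C^2$ control-affine dynamics with bounded trajectories. For the free endpoint problem with a $C^2$ terminal cost, and for a residual set of $C^2$ running costs affine in the control, every strong local minimizer takes almost all its values in faces of dimension at most one.

The second theorem assumes that $U$ is also semialgebraic and that the state dimension is at least three. For a generic $C^\infty$ system, these faces generate the same reachable sets as $U$, from all initial states and for all times. In both theorems the controls are merely measurable.

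## 1. Introduction

Let $U\subset\mathbb R^m$ be nonempty, compact and convex. Consider the control system
$$
\dot x=f(t,x,u):=f_0(t,x)+g(t,x)u,\qquad u(t)\in U,\qquad x(0)=x_0, \tag{1}
$$
the Mayer problem
$$
\min\{\varphi(x(1)) : x(\cdot)\text{ solves (1)},\ x(1)\in K\}, \tag{2}
$$
and the free endpoint Bolza problem
$$
\min\ J_\ell(u):=\varphi(x(1))+\int_0^1\ell(t,x,u)\,dt,\qquad \ell=\ell_0(t,x)+\langle \ell_1(t,x),u\rangle. \tag{3}
$$
For $u\in U$, let $L(u)$ be the subspace parallel to the smallest face of $U$ containing $u$. The *one-skeleton*
$$
U^{(1)}:=\{u\in U:\dim L(u)\le1\}
$$
consists of the extreme points and the edges of $U$. It need not be closed, and a curved set may have a continuum of faces of dimension two or more.

The maximum condition does not locate an optimal control $\bar u(t)$ inside a face. Goh [2] found a further necessary condition for interior controls. Frankowska and Tonon [1] extended it to measurable boundary controls when $U$ is a polytope or a set of class $C^2$. For a polytope and $K=\mathbb R^n$, it says that the adjoint state of (2) satisfies
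$$
\langle p(t),[ga,gb](t,\bar x(t))\rangle=0\qquad\forall a,b\in L(\bar u(t)),\ \text{for a.e. }t. \tag{4}
$$
They left general control sets and general endpoint constraints to future work.

Condition (4) is void on an edge, but it is an additional equation on every larger face. We prove that generically the larger faces are not needed.

* **Theorem 4.1.** Let $U$ be any compact convex set, let $f_0,g,\varphi$ be of class $C^2$, and let the trajectories of (1) be uniformly bounded. For a residual set of $\ell$ in the $C^2$ topology, every strong local minimizer of (3) satisfies $\bar u(t)\in U^{(1)}$ a.e.
* **Theorem 6.1.** Let $U$ be also semialgebraic and $n\ge3$. For a generic $C^\infty$ system, autonomous or not, each state reachable at time $T$ with controls in $U$ is reachable at time $T$ with controls in $U^{(1)}$. One generic set serves all $x_0$ and $T$.

Both results give existence of optimal controls for nonconvex control sets lying between $U^{(1)}$ and $U$. The second applies to (2) with any closed $K$, without calmness or normality. In neither can the edges be omitted (Proposition 7.2).

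The linear bang-bang principle goes back to LaSalle [3]. The nonlinear versions in [4, 5, 6] require a special structure of the dynamics. Domínguez Corella and Wachsmuth [7] obtain bang-bang minimizers for generic perturbations of the cost that are only measurable in time; Proposition 7.2 shows that this fails for $C^2$ perturbations. The closest predecessor of Theorem 6.1 is due to Chitour, Jean and Trélat [8]. For an open control set and $2\le m<n$, they show that a generic autonomous system has no nonconstant singular trajectory satisfying Goh's condition. Their setting corresponds to one fixed face. For an interval or an even-dimensional ball, generic regularity of time-optimal controls is proved in [9, 10].

The papers [8, 9, 10] differentiate the optimality conditions repeatedly. This is unavailable for an arbitrary convex set, and Theorem 4.1 rests on another mechanism. If a minimizer uses a face of dimension at least two, a perturbation of the cost of size $\eta$ can raise the squared $L^2$ norm of the optimal control by an arbitrarily large multiple of $\eta$. This cannot be repeated throughout an open set of costs. For Theorem 6.1, we show that a measurable solution of a smooth differential-algebraic system produces a formal power series solution, to which transversality applies.

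Several ingredients are borrowed. Proposition 3.1 adapts the linear-quadratic theory of Jacobson and Speyer [11] and Molinari [12]. Generic uniqueness of minimizers is in the spirit of Mañé [13], and the choice of a parameter in Lemma 4.2 is a form of Struwe's monotonicity trick [14]. Theorem 5.1 combines classical higher order variations [15, 16] with Gamkrelidze's approximation [17].

Section 2 fixes the notation. Section 3 studies the second variation along the faces of $U$, and Section 4 proves the first theorem. Sections 5 and 6 prove the second. Section 7 treats endpoint constraints and sharpness.

## 2. Preliminaries and notations

The state space is $\mathbb R^n$, a star denotes transposition, and $[X,Y]=Y_xX-X_xY$. For $a\in\mathbb R^m$, $ga$ is the vector field $x\mapsto g(t,x)a$. The symbol $[t]$ means evaluation along the reference pair $(\bar x,\bar u)$ and its adjoint state. A *strong local minimizer* minimizes the cost among the admissible pairs whose trajectories are uniformly close to $\bar x$. The normal cone to $U$ at $u$ is $N_U(u)$. A smooth function is *flat* at a point if its Taylor series there is zero.

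The set
$$
\Sigma(u):=\{a\in\mathbb R^m: u\pm2a\in U\}
$$
spans $L(u)$. Moreover, $u+c_1a+c_2b\in U$ whenever $a,b\in\Sigma(u)$ and $|c_1|,|c_2|\le1$. The graph of $\Sigma$ is closed, so the measurable selection theorems of [18, Ch. 8] apply to $t\mapsto\Sigma(\bar u(t))$.

Put $d:=m+n+1$ and $\kappa:=1/(4\pi d^2)$.

**Lemma 2.1** *Let $I$ be an interval of length $\varepsilon$. The common kernel of any $d-1$ linear functionals on $L^\infty(I;\mathbb R^2)$ contains a function $c$ with $|c_1|,|c_2|\le1$, having a primitive $C$ that vanishes at both ends of $I$, such that*
$$
\int_IC_1c_2=-\int_IC_2c_1=\kappa\varepsilon^2,\qquad \int_IC_1c_1=\int_IC_2c_2=0. \tag{5}
$$

**Proof.** Divide $I$ into $d$ equal parts. On the $i$-th part put
$$
c=\gamma_i\big(\cos(2\pi d\,s/\varepsilon),\ \sin(2\pi d\,s/\varepsilon)\big),
$$
where $s$ is measured from its left end. Some unit vector $\gamma\in\mathbb R^d$ satisfies the $d-1$ linear conditions, and (5) follows by integration. ∎

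We call such a function $c$ a *loop* on $I$.

## 3. Second order conditions on the faces of the control set

In Sections 3 and 4 we assume:

**(H)** $f_0,g,\varphi$ are of class $C^2$, every control $u$ has a trajectory $x_u$ on $[0,1]$, and all these trajectories lie in a closed ball $D$.

The running costs form the separable Banach space $\mathcal L:=C^2([0,1]\times D;\mathbb R^{1+m})$. Set $H:=\langle p,f\rangle-\ell$.

Let $(\bar x,\bar u)$ be a strong local minimizer of (3), and let $p$ solve $-\dot p=H_x[t]$, $-p(1)=\nabla\varphi(\bar x(1))$. Note that $g[\cdot]$ and $H_{ux}[\cdot]$ are Lipschitz. Fix measurable selections $a(t),b(t)\in\Sigma(\bar u(t))$, and let $\Gamma(t)$ be the matrix with columns $a(t),b(t)$. Let $\dot X=f_x[t]X$, $X(0)=\mathrm{Id}$, and define
$$
A(t):=X(t)^{-1}g[t]\Gamma(t),\qquad R(t):=\Big\{\int_0^tA(s)c(s)\,ds: c\in L^\infty\Big\}.
$$
The subspaces $R(t)$ increase with $t$, so $[0,1]$ is a finite union of intervals on which they are constant.

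**Proposition 3.1** *Let $R(t)=R$ on an open interval $I$. There is a mapping $W$ of locally bounded variation from $I$ into the symmetric operators on $R$ such that, for a.e. $t\in I$, we have $A(t)\mathbb R^2\subset R$ and*
$$
\langle H_{ux}[t]X(t)\zeta,\Gamma(t)c\rangle=\langle W(t)\zeta,A(t)c\rangle\qquad\forall\zeta\in R,\ c\in\mathbb R^2. \tag{6}
$$

**Proof.** The inclusion holds at the Lebesgue points of $A$. Let $u=\bar u+\Gamma c$ with $|c_i(\cdot)|\le1$, and put $y=x_u-\bar x$. The maximum principle gives $H_u[t]\Gamma(t)=0$ a.e. Writing $\ell=\langle p,\dot x\rangle-H$, integrating by parts and using Taylor's formula, we get
$$
J_\ell(u)-J_\ell(\bar u)=-\int_0^1\langle H_{ux}[t]y,\Gamma c\rangle\,dt+O\big(|y(1)|^2+\|y\|_2^2\big). \tag{7}
$$
Replace $c$ by $sc$, divide by $s^2$ and let $s\to0$. For some constant $M$ we obtain $Q_0(0,c)\ge0$ for all $c\in L^\infty$, where
$$
Q_t(\zeta_0,c):=\int_t^1\big(M|\zeta|^2-\langle H_{ux}X\zeta,\Gamma c\rangle\big)ds+M|\zeta(1)|^2,\qquad \dot\zeta=Ac,\quad\zeta(t)=\zeta_0.
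$$

For $t\in I$, each $\zeta_0\in R$ can be reached from $0$ at time $t$. Hence $V(t,\zeta_0):=\inf_cQ_t(\zeta_0,c)$ is finite. It is a quadratic form in $\zeta_0$. Indeed, $Q_t(0,\cdot)^{1/2}$ is a Hilbert seminorm, and $V(t,\zeta_0)$ equals $Q_t(\zeta_0,0)$ minus the squared dual norm of a functional depending linearly on $\zeta_0$. Write $V(t,\zeta)=\frac12\langle W(t)\zeta,\zeta\rangle$.

For $t<t'$ in $I$ and every solution of $\dot\zeta=Ac$ with $\zeta(t)\in R$,
$$
V(t,\zeta(t))\le\int_t^{t'}\big(M|\zeta|^2-\langle H_{ux}X\zeta,\Gamma c\rangle\big)ds+V(t',\zeta(t')).
$$
Taking $c=0$ shows that $W(t)+2Mt\,\mathrm{Id}$ is nondecreasing. So $W$ has locally bounded variation.

Now let $t$ be a differentiability point of $W$ and a Lebesgue point of $\Gamma$. Take $c$ constant and let $t'\downarrow t$. Then
$$
0\le M|\zeta|^2+\tfrac12\langle\dot W\zeta,\zeta\rangle+\langle W\zeta,Ac\rangle-\langle H_{ux}X\zeta,\Gamma c\rangle.
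$$
Since $c\in\mathbb R^2$ is arbitrary, (6) follows. ∎

With $\zeta=A(t)c'$, identity (6) gives Goh's symmetry condition. The bounded variation of $W$ gives more: loops of size $\varepsilon$ cost only $O(\varepsilon^2)$, although $a$ and $b$ are merely measurable.

**Proposition 3.2** *Suppose that $\dim L(\bar u(t))\ge2$ and $g[t]L(\bar u(t))\ne\{0\}$ on a set of positive measure. Then there are an integer $k\ge1$, an $m\times n$ matrix $B$ with $\|B\|\le1$ and, for all small $\varepsilon>0$, trajectory-control pairs $(x_\varepsilon,u_\varepsilon)$ such that*
$$
\|x_\varepsilon-\bar x\|_\infty\le\varepsilon,\qquad J_\ell(u_\varepsilon)-J_\ell(\bar u)\le k\varepsilon^2,\qquad \int_0^1\langle B(x_\varepsilon-\bar x),u_\varepsilon-\bar u\rangle\,dt\ge\frac\varepsilon k. \tag{8}
$$

**Proof.** If $a,b$ are independent and $g[t]a\ne0$, then $b\otimes g[t]a-a\otimes g[t]b\neq0$. By measurable selection we can therefore choose $B=\pm e_ie_j^*$, a set $E$ of positive measure, and selections $a,b$ vanishing off $E$, such that
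$$
\alpha(t):=\langle Bg[t]a(t),b(t)\rangle-\langle Bg[t]b(t),a(t)\rangle>0\quad\text{on }E.
$$
Choose $I$ as in Proposition 3.1 and a compact interval $I'\subset I$ with $|E\cap I'|>0$.

Divide $I'$ into intervals $I_j$ of length $\varepsilon$ and a shorter remainder. On each $I_j$ take a loop $c$ with $\int_{I_j}\Gamma c=0$ and $\int_{I_j}Ac=0$. Put $c=0$ elsewhere, and define
$$
u=\bar u+\Gamma c,\qquad y=x_u-\bar x,\qquad w(t)=\int_0^t\Gamma c,\qquad \zeta(t)=\int_0^tAc .
$$
The functions $w$ and $\zeta$ are $O(\varepsilon)$ and vanish outside the interiors of the $I_j$.

We use the Goh transformation. The function $r:=y-g(t,x_u)w$ satisfies $\dot r=O(|r|+\varepsilon)$ and $r(0)=0$. Thus $r,\dot r$ and $y$ are $O(\varepsilon)$. In the same way, $r_1:=X\zeta-g[t]w$ and $\dot r_1$ are $O(\varepsilon)$. We have $y=g[t]w+r+O(\varepsilon^2)$. Integrating by parts the terms containing $r$ and $r_1$, we get for any fixed Lipschitz matrix function $G$
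$$
\int\langle Gy,\dot w\rangle=\int\langle Gg[t]w,\dot w\rangle+O(\varepsilon^2)=\int\langle GX\zeta,\dot w\rangle+O(\varepsilon^2). \tag{9}
$$

Choose $t_j\in I_j$. By (7), (9) and (6), and because $\zeta$ vanishes at the ends of $I_j$,
$$
J_\ell(u)-J_\ell(\bar u)=-\sum_j\int_{I_j}\langle (W(t)-W(t_j))\zeta,\dot\zeta\rangle\,dt+O(\varepsilon^2).
$$
The sum is bounded by a constant times $\varepsilon^2\operatorname{Var}_{I'}W$. So the cost increases by $O(\varepsilon^2)$.

Finally, apply (9) with $G=B$. In $\int_{I_j}\langle Bg[t]w,\dot w\rangle$, replace $\Gamma$ and $g[\cdot]$ by their averages over $I_j$. These step functions converge in $L^1$, so the total error is $o(\varepsilon)$. By (5),
$$
\int_0^1\langle By,u-\bar u\rangle\,dt=\kappa\varepsilon\int_{I'}\alpha\,dt+o(\varepsilon).
$$
Rescaling $\varepsilon$ by a constant factor gives (8). ∎

## 4. Optimal controls for arbitrary convex control sets

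**Theorem 4.1** *Let $U$ be any nonempty compact convex set and assume (H). For every $\ell$ in a residual subset of $\mathcal L$, problem (3) has a unique optimal control, and every strong local minimizer satisfies $\bar u(t)\in U^{(1)}$ a.e.*

*In particular, for these $\ell$, problem (3) still has a solution when $U$ is replaced by any set $U_0$ with $U^{(1)}\subset U_0\subset U$.*

The set $\mathcal U$ of controls is weakly compact in $L^2$, and $u\mapsto x_u$ is continuous from the weak to the uniform topology. Hence $J_\ell(u)$ is jointly continuous in $\ell$ and, for the weak topology, in $u$.

Fix a nonempty weakly compact set $\mathcal V\subset\mathcal U$. Let $\mathcal M(\ell)$ be the set of minimizers of $J_\ell$ on $\mathcal V$, and put
$$
e(\ell):=\min\{\|u\|_2^2:u\in\mathcal M(\ell)\}.
$$
Weak limits of minimizers are minimizers, so $e$ is lower semicontinuous. Let $\mathcal B_k$ be the set of $\ell$ such that $\mathcal M(\ell)$ is a singleton $\{\bar u\}$ and (8) holds for some $\|B\|\le1$ and all small $\varepsilon$, with $u_\varepsilon\in\mathcal V$.

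**Lemma 4.2** *There is a constant $C_0$ with the following property. Given $k\ge1$, $N>0$ and $\eta_0\in(0,1]$, there is $\eta_1\in(0,\eta_0)$ such that, for every $\ell\in\mathcal B_k$, some $\eta\in[\eta_1,\eta_0]$ and $\ell'\in\mathcal L$ satisfy*
$$
\|\ell'-\ell\|_{C^2}<C_0\eta,\qquad e(\ell')>e(\ell)+N\eta. \tag{10}
$$

**Proof.** Put $c_k:=1/(5k^2(k+1))$ and choose $\eta_1$ with $\log(\eta_0/\eta_1)>2N/c_k$. Fix $\ell\in\mathcal B_k$ with minimizer $(\bar x,\bar u)$.

*Step 1: the perturbation.* Extend $\bar x$ by constants and $\bar u$ by zero. Convolve them with a smooth even probability kernel at scale $\tau$, supported in $[-\tau,\tau]$, to obtain $\xi$ and $\upsilon$. Let $\Lambda$ bound $|f|$ on $[0,1]\times D\times U$. Then
$$
|\xi-\bar x|\le\Lambda\tau,\qquad|\dot\xi|\le\Lambda,\qquad\ddot\xi=O(\tau^{-1}),\qquad\upsilon^{(j)}=O(\tau^{-j})\quad(j\le2).
$$
Since $\bar x$ is differentiable a.e. and the kernel is even, as $\tau\to0$ we have
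$$
\|\xi-\bar x\|_2=o(\tau),\qquad\|\upsilon-\bar u\|_2\to0. \tag{11}
$$

Fix a smooth compactly supported $\chi:\mathbb R^n\to\mathbb R^n$ with $\chi(z)=z$ for $|z|\le\Lambda+1$. Put $\beta:=\eta_1\tau$ and, for $\eta\in[\eta_1,\eta_0]$,
$$
Z(t,x):=\tau\chi\Big(\frac{x-\xi(t)}\tau\Big),\qquad \ell^\eta:=\ell+\eta|Z|^2-\beta\langle BZ,u-\upsilon(t)\rangle.
$$
The derivatives of $Z$ of order $j\le2$ are $O(\tau^{1-j})$. Hence, for $\tau\le1$,
$$
\|\ell^\eta-\ell\|_{C^2}<C_0\eta,\qquad\|\ell^\eta-\ell\|_{C^0}=O(\tau^2), \tag{12}
$$
where $C_0$ depends only on $\Lambda$, $U$, $\chi$ and the kernel.

*Step 2: the gain.* Define
$$
S(u):=\int_0^1|Z(t,x_u)|^2dt,\qquad F(u):=\int_0^1\langle BZ(t,x_u),u-\upsilon\rangle\,dt,
$$
$$
\gamma(\eta):=\max_{u\in\mathcal V}\big\{\beta F(u)-\eta S(u)-J_\ell(u)+J_\ell(\bar u)\big\}.
$$
The maximizers are the elements of $\mathcal M(\ell^\eta)$. Test with $u_\varepsilon$, where $\varepsilon=\beta/(2k(k+1))$. Then $Z(t,x_\varepsilon)=x_\varepsilon-\xi$. By (8) and (11), for small $\tau$ and all $\eta\in[\eta_1,\eta_0]$,
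$$
\gamma(\eta)\ge\frac{\beta\varepsilon}k-(k+1)\varepsilon^2-o(\tau^2)\ge c_k\beta^2. \tag{13}
$$

*Step 3: the choice of $\eta$.* The function $\gamma$ is Lipschitz. At each point of differentiability, every maximizer $u$ satisfies $\gamma'(\eta)=-S(u)$. Since $J_\ell(u)\ge J_\ell(\bar u)$, it also satisfies
$$
\gamma(\eta)\le\beta F(u)\le\beta\,S(u)^{1/2}\,\|u-\upsilon\|_2 .
$$
For $\psi:=\beta^2/\gamma$, these two relations give
$$
\psi'(\eta)\,\|u-\upsilon\|_2^2\ge1 .
$$
By (13), $0<\psi\le1/c_k$. Our choice of $\eta_1$ therefore rules out $\psi'(\eta)\ge1/(2N\eta)$ a.e. on $[\eta_1,\eta_0]$. So there is $\eta=\eta(\tau)$ in this interval such that
$$
\|u-\upsilon\|_2^2>2N\eta\qquad\forall u\in\mathcal M(\ell^\eta).
$$

*Step 4: conclusion.* Let $u^\tau\in\mathcal M(\ell^\eta)$ realize $e(\ell^\eta)$. The second estimate in (12) and the uniqueness of $\bar u$ imply $u^\tau\rightharpoonup\bar u$ as $\tau\to0$. By (11),
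$$
e(\ell^\eta)=\|u^\tau-\upsilon\|_2^2+\|\bar u\|_2^2+o(1)\ge e(\ell)+2N\eta+o(1).
$$
Since $\eta\ge\eta_1$, (10) holds with $\ell'=\ell^\eta$ for small $\tau$. ∎

**Lemma 4.3** *Each $\mathcal B_k$ is nowhere dense in $\mathcal L$.*

**Proof.** Otherwise $\mathcal B_k$ is dense in an open ball of some radius $\rho$, centered at a point of $\mathcal B_k$. Take $\eta_0=\min\{1,\rho/(2C_0)\}$ and $N$ with $N\eta_0>\max_{u\in U}|u|^2$.

Starting at the center, apply Lemma 4.2 repeatedly, as long as the sum of the numbers $\eta$ already used is less than $\eta_0$. This sum stays below $2\eta_0$, so all points produced lie in the ball. The inequalities (10) are open conditions on $\ell'$, because $e$ is lower semicontinuous. Hence at each step we may take $\ell'\in\mathcal B_k$.

Every $\eta$ is at least $\eta_1$, so the procedure stops. At the last point $e>N\eta_0>\max_U|u|^2$, which is impossible. ∎

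**Proof of Theorem 4.1.** The function $\ell\mapsto\min_{\mathcal V}J_\ell$ is concave and continuous. By Mazur's theorem [21], it is Gâteaux differentiable on a residual set. Each minimizer $u$ defines the supergradient $\ell'\mapsto\int\ell'(t,x_u,u)\,dt$. Testing with $\ell'=\langle\ell_1(t),u\rangle$ shows that the minimizer is unique at every point of differentiability.

Let $\mathcal V$ run through the nonempty sets $\{u\in\mathcal U:\|x_u-\xi\|_\infty\le r\}$, with $r$ rational and $\xi$ in a countable dense subset of $C([0,1];\mathbb R^n)$. This family includes $\mathcal U$. By Lemma 4.3, for a residual set of $\ell$, the minimizer on each $\mathcal V$ is unique and $\ell$ lies in none of the corresponding sets $\mathcal B_k$.

Fix such an $\ell$ and a strong local minimizer $(\bar x,\bar u)$. It minimizes $J_\ell$ on one of these sets $\mathcal V$, with $\|\bar x-\xi\|_\infty<r$. Suppose that $\dim L(\bar u(t))\ge2$ on a set $E$ of positive measure. Since $\ell\notin\bigcup_k\mathcal B_k$, Proposition 3.2 gives $g[t]L(\bar u(t))=\{0\}$ a.e. on $E$.

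Choose a measurable $a(t)\in\Sigma(\bar u(t))$ that is nonzero exactly on $E$. The controls $\bar u\pm a$ both have trajectory $\bar x$, and the mean of their costs is $J_\ell(\bar u)$. Both are therefore minimizers on $\mathcal V$, contradicting uniqueness. ∎

## 5. The Goh condition and bang-bang controls

In Sections 5 and 6, $f_0$ and $g$ are of class $C^\infty$. Let $(\bar x,\bar u)$ solve (1) on $[0,T]$.

We call it a *Goh extremal* if a nonzero solution of $-\dot p=f_x[t]^*p$ satisfies (4) and $g[t]^*p(t)\in N_U(\bar u(t))$ a.e.

We call it *bang-bang controllable* if for each $\eta>0$ there is $\rho>0$ with the following property. For every $T'\in[T-\rho,T]$, every point within $\rho$ of $\bar x(T)$ is reached at time $T'$ by a piecewise constant control whose values are extreme points of $U$, along a trajectory within $\eta$ of $\bar x$.

**Theorem 5.1** *For any compact convex $U$, every solution of (1) is a Goh extremal or is bang-bang controllable.*

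**Proof.** Let $\phi_t$ be the flow of $f(t,\cdot,\bar u(t))$ near $x_0$, and put $\tilde g(t,z):=\phi_t'(z)^{-1}g(t,\phi_t(z))$. Choose measurable selections $a_1,a_2,\dots$ whose values are dense in $\Sigma(\bar u(t))$. Consider the convex cone generated by the vectors
$$
\tilde g(t,x_0)(v-\bar u(t)),\qquad \kappa\,[\tilde g(t,\cdot)a_i(t),\tilde g(t,\cdot)a_j(t)](x_0), \tag{14}
$$
where $v\in U$ and $t\in(0,T)$ is a Lebesgue point of $\bar u$ and of all the $a_i$.

If this cone is not $\mathbb R^n$, some $p_0\ne0$ is nonpositive on it. Brackets are skew-symmetric and invariant under diffeomorphisms. Hence $p(t)=(\phi_t'(x_0)^*)^{-1}p_0$ shows that $(\bar x,\bar u)$ is a Goh extremal.

Otherwise, finitely many vectors $w_l$ of the form (14), with times $t_l$, generate $\mathbb R^n$ as a cone. For small $\varepsilon$, the intervals $I_l=[t_l+l\varepsilon,t_l+(l+1)\varepsilon]$ have disjoint interiors. Given $\theta_l\in[0,1]$, modify $\bar u$ on $I_l$ by setting
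$$
u=\bar u+\varepsilon\theta_l(v-\bar u)\qquad\text{or}\qquad u=\bar u+\sqrt{\theta_l}\,(c_1a_i+c_2a_j),
$$
according to the type of $w_l$. Here $c$ is a loop on $I_l$ with $\int_{I_l}\tilde g(t,x_0)(c_1a_i+c_2a_j)\,dt=0$.

Write $x_u(t)=\phi_t(z(t))$ and $Y_t=\tilde g(t,\cdot)(u(t)-\bar u(t))$. Then $\dot z=Y_t(z)$, and
$$
z(T)=x_0+\int_0^TY_t(x_0)\,dt+\int_0^TY_t'(x_0)\int_0^tY_s(x_0)\,ds\,dt+O(\varepsilon^3).
$$
Each $\int_{I_l}Y_t(x_0)\,dt$ is $O(\varepsilon^2)$, so different intervals interact only at order $\varepsilon^3$. The Lebesgue point property and (5) give, uniformly in $\theta$,
$$
z(T)=x_0+\varepsilon^2\sum_l\theta_lw_l+o(\varepsilon^2).
$$

On a small ball $|\xi|\le r$, choose a continuous $\theta(\xi)$ with $\phi_T'(x_0)\sum_l\theta_l(\xi)w_l=\xi$. Fix $\varepsilon$ so small that the resulting trajectories satisfy
$$
\|x^\xi-\bar x\|_\infty\le\eta/2,\qquad |x^\xi(T)-\bar x(T)-\varepsilon^2\xi|\le r\varepsilon^2/4 .
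$$

Next approximate $U$ by the convex hull of finitely many of its extreme points. Project the controls onto this polytope and average them on the intervals of a fine partition. Write each average as a convex combination of the vertices, using a fixed triangulation, and apply the vertices successively for the corresponding fractions of the interval. By Gronwall's lemma, we obtain trajectories $\tilde x^\xi$, continuous in $\xi$ and within $\min\{\eta/2,r\varepsilon^2/4\}$ of $x^\xi$.

If $|x_1-\bar x(T)|$ and $T-T'$ are small, the map $\xi\mapsto\xi-\varepsilon^{-2}(\tilde x^\xi(T')-x_1)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $\tilde x^\xi(T')=x_1$. ∎

## 6. Reachable sets for semialgebraic control sets

Let $\mathcal F$ be the space of all $C^\infty$ pairs $(f_0,g)$ depending on $y:=(t,x)$, or else the space of autonomous ones, in which case $y:=x$. It carries the topology of locally uniform convergence of all derivatives. Let $\mathcal P\subset\mathcal F$ be the finite dimensional space of pairs that are polynomials in $y$ of degree at most $N:=2n+1$.

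Denote by $\mathcal R_{U_0}(T,x_0)$ the set of states reachable at time $T$ with measurable controls taking values in $U_0$.

**Theorem 6.1** *Let $n\ge3$, and let $U$ be compact, convex and semialgebraic. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$ such that:*

1. *For every $f\in\mathcal F$, we have $f+P\in\mathcal G$ for Lebesgue almost every $P\in\mathcal P$.*
2. *For $f\in\mathcal G$, every Goh extremal satisfies $\bar u(t)\in U^{(1)}$ a.e.*
3. *For $f\in\mathcal G$, all $T>0$ and all $x_0$,*
$$
\mathcal R_U(T,x_0)=\mathcal R_{U^{(1)}}(T,x_0).
$$

The face containing $\bar u(t)$ may vary measurably with $t$. The following lemma removes this difficulty.

Let $V,\Phi$ be smooth mappings on an open set $\Omega$ of pairs $(z,s)$. A *formal solution* of
$$
\dot z=V(z,s),\qquad\Phi(z,s)=0 \tag{15}
$$
is a smooth curve $(z(\tau),s(\tau))$, defined near $\tau=0$, which solves the differential equation and along which $\Phi$ is flat at $0$.

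**Lemma 6.2** *Let $z(\cdot)$ be Lipschitz and let $E$ have positive outer measure. Suppose that for each $t\in E$ the derivative $\dot z(t)$ exists and (15) holds at some point $\zeta_t=(z(t),s_t)\in\Omega$. Then a formal solution starts at $\zeta_t$ for some $t\in E$.*

**Proof.** *Step 1: a Sard type estimate.* Let $G(z,\sigma)$ be a smooth real function on an open set, with $\sigma\in\mathbb R^q$. Let $E_G$ be the set of $t$ such that, for some $\sigma_t$, the function $G(z(t),\cdot)$ is flat at $\sigma_t$ and $G_z(z(t),\sigma_t)\dot z(t)\ne0$. We claim that $E_G$ is null.

It is a countable union of pieces on each of which $(z(t),\sigma_t)$ stays in a compact box inside the domain of $G$ and, for some $k$,
$$
|t-t'|\le k\,|G(z(t'),\sigma_t)|\quad\text{for all }t,t'\text{ in the piece}.
$$
Flatness at $\sigma_{t'}$ then gives $|t-t'|\le C|\sigma_t-\sigma_{t'}|^{q+1}$. Cover the $\sigma$-box by $O(\delta^{-q})$ cubes of side $\delta$. It follows that the piece has outer measure $O(\delta)$, which proves the claim.

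*Step 2: a first derivative.* Let $\mathcal A$ be the countable $\mathbb Q$-algebra generated by the coordinates, the components of $V$ and $\Phi$, and all their partial derivatives. Put $\mathcal I_t:=\{Q\in\mathcal A:Q(\zeta_t)=0\}$.

Choose $Q_1,\dots,Q_\rho\in\mathcal I_t$ whose $s$-gradients at $\zeta_t$ are independent, with $\rho$ maximal. Split $s=(s',\sigma)$ so that $\Delta:=\det\partial(Q_1,\dots,Q_\rho)/\partial s'$ is nonzero at $\zeta_t$. If $\rho=0$, put $\Delta=1$. The set $\{Q_1=\dots=Q_\rho=0,\ \Delta\ne0\}$ is a countable union of smooth graphs $s'=\chi(z,\sigma)$. Fix these graphs in advance for all the countably many possible choices, and put
$$
G_Q(z,\sigma):=Q(z,\chi(z,\sigma),\sigma),\qquad Q\in\mathcal A.
$$
By Step 1, some $t\in E$ lies outside all the sets $E_{G_Q}$. Fix it, together with a graph containing $\zeta_t$.

Cramer's rule gives $\partial_{\sigma_i}G_Q=G_{Q'}/G_\Delta$, where $Q'\in\mathcal A$ is the Jacobian determinant of $(Q_1,\dots,Q_\rho,Q)$ with respect to $(s',\sigma_i)$. If $Q\in\mathcal I_t$, then $Q'\in\mathcal I_t$ by maximality of $\rho$. By induction, $G_Q(z(t),\cdot)$ is flat at the $\sigma$-component of $s_t$ for every $Q\in\mathcal I_t$. Since $t\notin E_{G_Q}$, the vector $\dot\zeta:=(\dot z(t),\chi_z\dot z(t),0)$ satisfies
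$$
dQ(\zeta_t)\dot\zeta=0\qquad\forall Q\in\mathcal I_t .
$$

*Step 3: all derivatives.* By Step 2, $Q(\zeta_t)\mapsto dQ(\zeta_t)\dot\zeta$ is a well defined derivation from a subring of $\mathbb R$ into $\mathbb R$. In characteristic zero, derivations extend to fraction fields and to field extensions [20, Ch. II, §17]. So it extends to an additive map $\mathcal D:\mathbb R\to\mathbb R$ obeying the Leibniz rule. It satisfies
$$
\mathcal D(Q(\zeta_t))=dQ(\zeta_t)\,\mathcal D\zeta_t\quad(Q\in\mathcal A),\qquad\mathcal D(z(t))=V(\zeta_t).
$$

By Borel's lemma there is a smooth curve $\hat\zeta=(\hat z,\hat s)$ with $\hat\zeta^{(j)}(0)=\mathcal D^j\zeta_t$ for all $j$. Since $\mathcal A$ is closed under partial derivatives, the Leibniz rule gives, by induction on $j$,
$$
(Q\circ\hat\zeta)^{(j)}(0)=\mathcal D^j(Q(\zeta_t))\qquad\forall Q\in\mathcal A .
$$
Hence $\Phi\circ\hat\zeta$ and $\hat z'-V\circ\hat\zeta$ are flat at $0$. Finally, replace $\hat z$ by the exact solution with input $\hat s$ and the same initial point. It has the same Taylor series. ∎

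**Lemma 6.3** *There are finitely many smooth maps $s\mapsto(u(s),h(s),a(s),b(s))$, defined on $O=(0,1)^m$, such that $a(s),b(s)$ are independent vectors of $L(u(s))$, and every pair $(u,h)$ with $u\in U\setminus U^{(1)}$ and $h\in N_U(u)$ equals $(u(s),h(s))$ for one of the maps and some $s$.*

**Proof.** The set of these pairs is semialgebraic. Its dimension is at most $m$, because $u$ is the projection of $u+h$ onto $U$. Choose $a,b$ as semialgebraic functions of $u$. The resulting set of quadruples is a finite union of smooth images of open cubes of dimension at most $m$ [19, Ch. 2]. Add dummy parameters where needed. ∎

Fix one of these maps. For $z=(y,p)$ consider
$$
\dot y=v,\qquad \dot p=-f_x^*p+\langle f_x^*p,p\rangle p. \tag{16}
$$
Here $f$ is evaluated at $u(s)$, and $v=(1,f)$ or $v=f$ according to the choice of $\mathcal F$. This is the equation of the normalized adjoint state, and it preserves the sphere $|p|=1$.

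Regard vectors of $\mathbb R^n$ as $y$-vectors with zero time component. Put
$$
Y:=g(y)a(s),\qquad\Phi:=g(y)^*p-h(s).
$$
We consider four types of systems. In the table, $\omega$ is any coordinate two-form $dy_i\wedge dy_j$, and types (c) and (d) concern only autonomous systems.

| Type | Open condition | $\Psi$ | Equations |
|---|---|---|---|
| (a) | $Y\wedge v\ne0$ | $\langle p,[ga(s),gb(s)]\rangle$ | $\Phi=0,\ \Psi=0$ |
| (b) | $\omega(\cdot,v)\not\equiv0$ on $p^\perp$ | $\omega(Y,v)$ | $\Phi=0,\ \Psi=0$ |
| (c) | $Y\ne0$ | $\langle p,[ga(s),gb(s)]\rangle$ | $v=0,\ \Phi=0,\ \Psi=0$ |
| (d) | $dx_i\not\equiv0$ on $p^\perp$ | $Y_i$ | $v=0,\ \Phi=0,\ \Psi=0$ |

Call $f$ *exceptional* if (16), with one of these finitely many systems of equations, has a formal solution whose initial point satisfies $|p|=1$ and the open condition.

**Lemma 6.4** *The exceptional systems lie in an $F_\sigma$ set $\mathcal E\subset\mathcal F$ such that $\{P\in\mathcal P:f+P\in\mathcal E\}$ is null for every $f\in\mathcal F$.*

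**Proof.** *Types (a) and (b).* Let $\Phi_0,\dots,\Phi_N$ and $\Psi_0,\dots,\Psi_{N-1}$ be the Taylor coefficients at $\tau=0$ of $\Phi$ and $\Psi$ along a solution of (16) for $f+P$. These are $m(N+1)+2n+1$ numbers. They depend smoothly on $P$, on $z(0)$ with $|p(0)|=1$, and on the $N$-jet of $s$. Apart from $P$, there are at most $m(N+1)+2n$ variables.

It suffices to show that the derivative of these coefficients with respect to $P$ is onto under the open condition. Their zero set is then a manifold of dimension less than $\dim\mathcal P$, whose projection to $\mathcal P$ is null.

Below, $u_0,p,v,Y,a,b$ denote values at $\tau=0$. The symbol $\delta$ denotes the first variation with $z(0)$ and $s(\cdot)$ fixed. Choose an affine function $\theta(y)$ vanishing at $y(0)$, with $d\theta(v)=1$. For $0\le j\le N$, perturb $f$ by
$$
\theta(y)^j\,\langle\nu,u-u_0\rangle\,e,\qquad\nu\in\mathbb R^m,\ e\in\mathbb R^n. \tag{17}
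$$
Since $u(s(\tau))-u_0=O(\tau)$, we have $\delta z=O(\tau^{j+1})$. Therefore
$$
\delta\Phi=\tau^j\langle p,e\rangle\nu+O(\tau^{j+1}).
$$
So $\Phi_j$ can be varied arbitrarily without changing $\Phi_0,\dots,\Phi_{j-1}$.

In type (a), perturbation (17) gives $\delta\Psi=O(\tau^{j-1})$ for $j\ge1$. Choose an affine function $\lambda(y)$ vanishing at $y(0)$, with $d\lambda(v)=0$ and $d\lambda(Y)=1$. For $j\le N-1$, use also
$$
\theta(y)^j\lambda(y)\,\langle\nu,u-u_0\rangle\,p,\qquad\langle\nu,a\rangle=0,\quad\langle\nu,b\rangle=1. \tag{18}
$$
As $\lambda(y(\tau))=O(\tau^2)$, this perturbation gives
$$
\delta z=O(\tau^{j+2}),\qquad\delta\Phi=O(\tau^{j+2}),\qquad\delta\Psi=\tau^j+O(\tau^{j+1}).
$$
In the order $\Phi_0,\Phi_1,\Psi_0,\Phi_2,\Psi_1,\dots,\Phi_N,\Psi_{N-1}$, the derivative is block triangular with surjective diagonal blocks.

In type (b), perturbation (17) gives $\delta\Psi=\tau^j\langle\nu,a\rangle\,\omega(e,v)+O(\tau^{j+1})$. Taking $e\perp p$ with $\omega(e,v)\ne0$ varies $\Psi_j$ without changing $\Phi_j$. The same conclusion follows with the order $\Phi_0,\Psi_0,\Phi_1,\Psi_1,\dots,\Phi_N$.

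*Types (c) and (d).* Put $q=(x,p,s)\in\mathbb R^n\times S^{n-1}\times O$ and $\Xi=(v,\Phi,\Psi)\in\mathbb R^{n+m+1}$. Under the open condition, $\partial_P\Xi$ is onto:

* Constant perturbations vary $v$ alone.
* Perturbation (17) with $j=0$ varies $\Phi$ arbitrarily and fixes $v$.
* In type (c), perturbation (18) with $j=0$ and $d\lambda(Y)=1$ varies $\Psi$ alone. In type (d), perturbation (17) with $j=0$, $e\perp p$, $dx_i(e)\neq0$ and $\langle\nu,a\rangle\ne0$ does so.

By the parametric transversality theorem, for a.e. $P$ the derivative $\partial_q\Xi$ is onto at every zero of $\Xi$ satisfying the open condition.

Consider a formal solution $q(\tau)$ starting at such a regular zero. Since $v$ is flat, so is $x(\tau)-x(0)$. Let $r\in\{1,\dots,n\}$ be maximal such that $p(0),\dots,p^{(r-1)}(0)$ are independent. Then $p^{(r)}(0)$ lies in their span. With $\mu:=\langle f_x^*p,p\rangle$ and suitable numbers $\gamma_l$, we have at $\tau=0$
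$$
(\Xi\circ q)^{(j)}=0\qquad(0\le j\le r-1), \tag{19}
$$
$$
(\dot p+f_x^*p-\mu p)^{(j)}=0\quad(0\le j\le r-2),\qquad (f_x^*p)^{(r-1)}=\sum_{l=0}^{r-1}\gamma_l\,p^{(l)}. \tag{20}
$$
Regard these as equations in $P$, the $(r-1)$-jet of $q$, and the $2r-1$ independent scalars $\mu^{(0)},\dots,\mu^{(r-2)},\gamma_0,\dots,\gamma_{r-1}$. There are $r(2n+m+1)$ equations and, apart from $P$, only $r(2n+m+1)-1$ unknowns.

The derivative of this system is onto at the point considered. Indeed, (19) is a submersion with respect to the jet of $q$, since $\partial_q\Xi$ is onto. For an $n\times n$ matrix $M$, the drift perturbation $M(x-x(0))$ leaves (19) unchanged. It changes (20) by $(M^*p^{(j)}(0))_{0\le j<r}$, which is arbitrary. So near each such point the solutions form a manifold of dimension $\dim\mathcal P-1$. Countably many of these manifolds cover all such points, and their projections to $\mathcal P$ are null.

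*The set $\mathcal E$.* Let $\mathcal E$ consist of the systems that admit, under the relevant open condition, one of the following:

* a zero of the Taylor coefficients in type (a) or (b);
* a nonregular zero of $\Xi$;
* a solution of (19)–(20) with $q(0)$ regular, a constant $x$-jet, and $p(0),\dots,p^{(r-1)}(0)$ independent.

Each case is the projection, along a $\sigma$-compact factor, of the intersection of an open set and a closed set. Hence $\mathcal E$ is an $F_\sigma$ set. ∎

**Proof of Theorem 6.1.** Put $\mathcal G:=\mathcal F\setminus\mathcal E$. Lemma 6.4 gives assertion 1, and hence density.

Let $f\in\mathcal G$, and suppose that a Goh extremal has $\bar u(t)\notin U^{(1)}$ on a set of positive measure. Normalize $p(t)$ to unit length. For almost every such $t$, Lemma 6.3 provides a map and a parameter $s_t$ for which (16) and $\Phi=0$ hold. The open condition and the equations of one of the four types are then satisfied:

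* type (a) if $Y\wedge v\ne0$, by (4);
* type (b) if $v\ne0$ and $Y\wedge v=0$, since $\dim p^\perp\ge2$;
* type (c) if $v=0$ and $Y\ne0$, by (4);
* type (d) if $v=0$ and $Y=0$.

One of the finitely many choices occurs on a set of positive outer measure. By Lemma 6.2, $f$ is exceptional, a contradiction. This proves assertion 2. Assertion 3 follows from Theorem 5.1, since the extreme points of $U$ belong to $U^{(1)}$. ∎

## 7. Endpoint constraints and sharpness

**Corollary 7.1** *Under the assumptions of Theorem 6.1, let $f\in\mathcal G$.*

1. *For any $\varphi$ and $K$, every strong local minimizer of (2) satisfies $\bar u(t)\in U^{(1)}$ a.e., unless $\bar x(1)$ is already a local minimum point of $\varphi$ on $K$.*
2. *Every time-optimal control, for any target, takes its values a.e. in $U^{(1)}$.*
3. *Suppose that all solutions of (1) exist on $[0,1]$ and are uniformly bounded, $\varphi$ is lower semicontinuous, $K$ is closed and (2) is feasible. Then (2) has a solution when $U$ is replaced by any set $U_0$ with $U^{(1)}\subset U_0\subset U$.*

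**Proof.** In assertions 1 and 2, bang-bang controllability would contradict optimality, so Theorems 5.1 and 6.1 apply. In assertion 3, the set $\mathcal R_{U_0}(1,x_0)=\mathcal R_U(1,x_0)$ is compact. ∎

**Proposition 7.2** *Let $n\ge2$, $U=[-1,1]^m$ and $x_0=0$, and let $D$ be a sufficiently large ball. Consider*
$$
\dot x_1=u_1,\qquad \dot x_2=x_1^2+u_2+\dots+u_m,\qquad \dot x_j=0\quad(j\ge3).
$$
*For every control-affine system close enough to this one in $C^2([0,1]\times D)$, each control minimizing $x_2(1)$ lies in the relative interior of an edge of $U$ for a.e. $t\in[\frac14,\frac34]$.*

**Proof.** Let $\delta$ be the $C^2$ distance and take $p(1)=-e_2$. Comparison with the control $(0,-1,\dots,-1)$ gives $\int_0^1\bar x_1^2\,dt=O(\delta)$. Hence $p=-e_2+O(\delta^{1/2})$ uniformly, and the maximum principle gives $\bar u_i=-1$ for $i\ge2$.

The switching function $\sigma=\langle p,ge_1\rangle$ therefore has a Lipschitz derivative, and
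$$
\sigma=O(\delta^{1/2}),\qquad\ddot\sigma=2\bar u_1+O(\delta^{1/2}).
$$
Where $\sigma\ne0$ we have $\bar u_1=\operatorname{sign}\sigma$, so $|\sigma|''\ge1$. Each component of $\{\sigma\ne0\}$ thus has length $O(\delta^{1/4})$. By convexity, $|\sigma|$ cannot vanish at both of its ends. So $\sigma=0$ on $[\frac14,\frac34]$, and there $|\bar u_1|=O(\delta^{1/2})<1$. ∎

For these systems, the optimal endpoint cannot be reached using only extreme points. So $U^{(1)}$ cannot be replaced by the set of extreme points in Theorem 6.1. Regarding $x_2$ as the accumulated running cost gives the same conclusion for Theorem 4.1.

## 8. Conclusions and future works

For generic control-affine problems, the one-skeleton takes the place that the extreme points have in the linear theory. We proved this for every compact convex control set in the free endpoint problem with a $C^2$-generic running cost. For semialgebraic sets and $n\ge3$, we proved it for all reachable sets of a $C^\infty$-generic system at once.

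The two theorems do not contain each other. The residual set in Theorem 4.1 depends on $x_0$ and $\varphi$, and estimate (12) is specific to the $C^2$ norm. We do not know whether Theorem 4.1 holds in $C^r$ for $r>2$, or whether Theorem 6.1 holds for every compact convex set.
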